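\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{theorem}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lm}[thm]{Lemma}
\newtheorem{pr}[thm]{Proposition}
\newtheorem{df}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
{\theorembodyfont{\upshape}
\newtheorem{examp}[thm]{Example}
}
\numberwithin{equation}{section}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\reg}{reg}
\DeclareMathOperator{\subreg}{subreg}
\DeclareMathOperator{\hemreg}{hemreg}
\DeclareMathOperator{\clm}{clm}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb{R}}
\begin{document}

\begin{center}
\textbf{ON AT-POINT CONSTANTS IN THE LYUSTERNIK-GRAVES THEOREM.\\
THE CRITICAL CASE AND THE NORM OF THE RANGE}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent{\small\textbf{Abstract:} For an open multifunction $F$ with closed graph and a continuous single-valued perturbation $g$, we show that the around-point constants in the Lyusternik-Graves theorem can be replaced by at-point constants of either type, provided their product stays uniformly below one. Without this margin the theorem fails: we construct $F$, metrically regular with constant $1$ from a four-dimensional normed space to the Euclidean plane, and a differentiable $g$ with $\|g'(x)\|<1$ for all $x$ and $g'(0)=0$, such that $F+g$ is not open at the origin. For locally compact metric domains, a finite-dimensional range $Y$, and regularity and Lipschitz constants equal to $1$, we find the exact threshold for the calmness modulus of $g$ below which openness at the point is preserved. It equals $1$ only when $Y$ is isometric to $\ell_\infty^n$.}

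\section{Introduction}

The starting point of this paper is the work of Apetrii, Durea and Strugariu \cite{ADS}. They sort the at-point regularity properties into two types, represented by metric hemiregularity and metric subregularity, and they examine which around-point assumptions in the theorems of \cite{DS} can be exchanged for at-point ones. The exchange stops at the results which rest on the Lyusternik-Graves theorem. In \cite[Theorems 3.15, 3.16]{ADS}, one mapping is still metrically regular with a constant $m$, the other has the Aubin property with a constant $l$, and $lm<1$. The underlying openness result \cite[Theorem 3.14]{ADS} uses the first type of at-point regularity, but with constants common to all nearby points. We study how far these requirements can be relaxed for a sum $F+g$ with $g$ single-valued.

Our first theme is positive. If $F$ has closed graph and is open, with no prescribed rate, then its constant may be of either type, and it may be compared with the calmness modulus of $g$ point by point, as long as the product stays uniformly below $1$ (Theorem \ref{margin}). In particular, the regularity modulus of such an $F$ is the upper limit of its subregularity moduli. This extends the equality $\reg A=\subreg A$ proved in \cite[Section 2]{ADS} for surjective linear operators.

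For the first type, the passage from nearby points to around-point regularity is classical (see \cite{Urs}, \cite{Ioffe}). For the second type, the closest results known to us are those of Li \cite{Li} and Robinson \cite{Rob} (see also \cite[Section 3D]{DR}). They assume an upper Lipschitz estimate for whole values of the inverse, which does not follow directly from local calmness when compactness is lacking. The relation between these two properties is studied in \cite{Cam}, and the upper limit of the subregularity moduli appears in \cite{GO}. We replace compactness by a category argument.

Our second and main theme is what happens without the margin. Let $F$ be metrically regular with constant $1$, let $g$ be $1$-Lipschitz, and let the calmness modulus of $g$ be smaller than $1$ at every point. The usual example $F(x)=x$, $g(x)=-x$ is then excluded. If $F$ is a linear map between finite-dimensional spaces, the strict inequality at the reference point alone makes $F+g$ open there, by Brouwer's theorem (see \cite[Section 3]{CFK}). For general $F$, the answer turns out to depend on the norm of the range.

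We attach to each finite-dimensional normed space $Y$ a number $\theta(Y)\in[0,1]$. On locally compact metric domains, a calmness modulus below $\theta(Y)$ at the reference point makes $F+g$ hemiregular, and no larger bound ensures even openness (Theorem \ref{critical}). One has $\theta(Y)=1$ exactly when $Y$ is isometric to $\ell_\infty^n$, and $\theta(Y)=1/2$ for the regular hexagonal norm. The constant vanishes for strictly convex spaces of dimension at least two and for $\ell_1^n$ with $n\geq3$. For Euclidean $Y$ we give an example on a finite-dimensional normed space in which $g$ is everywhere differentiable and has zero derivative at the reference point (Theorem \ref{smooth}).

The constructions adapt Besicovitch's solution of the lion and man problem \cite{Lit} and use Blackwell's approachability argument \cite{Bla}. The special role of $\ell_\infty$-sums in this game was observed in \cite{BLW}, and a link between the game and fixed points is studied in \cite{LNP}. The final section returns to the variational systems of \cite{ADS}.

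\section{Preliminaries}

In a metric space, $B(x,r)$ and $D(x,r)$ stand for the open and the closed ball, and $d(x,\emptyset)=\infty$. We write $\Gr F$ for the graph of a multifunction $F$ and $Y^*$ for the dual of a normed space $Y$.

\subsection{Regularity notions}

\begin{df}
Let $X$ be a metric space, $Y$ a normed space, $F:X\rightrightarrows Y$ and $(\overline x,\overline y)\in\Gr F$. Consider the inequalities
\begin{align*}
d(x,F^{-1}(y))&\leq m\,d(y,F(x)) &&\text{for all }(x,y)\text{ near }(\overline x,\overline y),\\
d(\overline x,F^{-1}(y))&\leq m\,\|y-\overline y\| &&\text{for all }y\text{ near }\overline y,\\
d(x,F^{-1}(\overline y))&\leq m\,d(\overline y,F(x)) &&\text{for all }x\text{ near }\overline x.
\end{align*}
They define, respectively, metric regularity around $(\overline x,\overline y)$, metric hemiregularity (type I) and metric subregularity (type II) at $(\overline x,\overline y)$, with constant $m>0$. The infima of the admissible constants are denoted by $\reg F(\overline x,\overline y)$, $\hemreg F(\overline x,\overline y)$ and $\subreg F(\overline x,\overline y)$.
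\end{df}

We call $F$ open at $(x,y)\in\Gr F$ if it maps every neighborhood of $x$ onto a neighborhood of $y$, and we put
\[
\mu_F(x,y):=\min\{\hemreg F(x,y),\subreg F(x,y)\}.
\]
For a continuous $g:X\to Y$, the calmness modulus is
\[
\clm g(x):=\limsup_{x'\to x,\ x'\neq x}\frac{\|g(x')-g(x)\|}{d(x',x)},
\]
with the value $0$ at isolated points. Upper limits as $(x,y)\to(\overline x,\overline y)$ are taken along $\Gr F$ and include the point $(\overline x,\overline y)$ itself.

We use two standard facts. The first is that $\reg F(\overline x,\overline y)\leq m$ as soon as $d(x,F^{-1}(y'))\leq m\|y'-y\|$ for all $(x,y)\in\Gr F$ near $(\overline x,\overline y)$ and all $y'$ near $\overline y$ (see \cite[Proposition 2.2]{ADS}). The second is Ekeland's principle \cite{Eke}: if $h$ is continuous and bounded above on a complete metric space, then for every $u$ and every $\kappa>0$ there is $u'$ such that $d(u,u')\leq\kappa(h(u')-h(u))$ and $\kappa(h(v)-h(u'))\leq d(v,u')$ for all $v$.

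\subsection{A constant of a normed space}

\begin{df}
Let $Y\neq\{0\}$ be a finite-dimensional normed space. For a nonzero linear subspace $E$ of $Y^*$, put
\[
\theta_E:=\sup_{H,\eta}\ \inf_{\xi\in H}\big(\|\xi\|-\|\xi-\eta\|\big),
\]
where $H$ runs over the affine hyperplanes of $E$ which miss $0$, and $\eta$ over the closed unit ball of $Y^*$. Put $\theta(Y):=\inf_E\theta_E$.
\end{df}

Thus $\theta_E$ measures how much closer to the origin a whole hyperplane of $E$ can be brought by one translation of length at most $1$. Clearly $0\leq\theta_E\leq1$, and $\theta_E=1$ if $\dim E=1$.

\begin{pr}\label{values}
Let $n=\dim Y$.

(i) $\theta(Y)=1$ if and only if $Y$ is isometric to $\ell_\infty^n$.

(ii) $\theta(Y)=\theta_{Y^*}=0$ if $Y$ is strictly convex and $n\geq2$, or if $Y=\ell_1^n$ and $n\geq3$.

(iii) $\theta(Y)=1/2$ if the unit ball of $Y$ is a regular hexagon.
\end{pr}

\noindent\textbf{Proof.} Let $J(\xi):=\{w\in Y\mid \|w\|\leq1,\ \xi(w)=\|\xi\|\}$ be the subdifferential of the dual norm. Then
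\begin{equation}\label{sub}
\|\xi\|-\|\xi-\eta\|\leq\eta(w)\quad\text{for all }w\in J(\xi).
\end{equation}

(i) Let $Y^*=\ell_1^n$. Given $E$, choose a coordinate $i$ which does not vanish identically on $E$. The hyperplane $H=\{\xi\in E\mid\xi_i=1\}$ and the $i$-th unit vector $\eta$ give $\theta_E=1$.

Conversely, let $\theta(Y)=1$. Take $H_j=\{\xi\in Y^*\mid\xi(z_j)=c_j\}$, with $\|z_j\|=1$ and $c_j>0$, and $\eta_j$ such that the corresponding infima tend to $1$. We may assume that $z_j\to z$ and $\eta_j\to\eta$. If $\xi(z)>0$, then for large $j$ a positive multiple of $\xi$ lies in $H_j$, and (\ref{sub}) shows that $\eta=1$ on $J(\xi)$.

Hence $t\mapsto\|\xi+t\eta\|$ has derivative $1$ wherever $(\xi+t\eta)(z)>0$ and, by symmetry, derivative $-1$ wherever $(\xi+t\eta)(z)<0$. This forces $\eta(z)>0$, since otherwise $\xi(z)>0$ would give $\|\xi-t\eta\|=\|\xi\|-t$ for all $t>0$. Consequently,
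\[
\|\zeta+t\eta\|=\|\zeta\|+|t|\quad\text{for all }t\in\R,\ \zeta\in E_1:=\{\zeta\in Y^*\mid\zeta(z)=0\}.
\]
The projection $\Pi$ onto $E_1$ along $\eta$ does not increase norms. So, for $H\subset E_1$, replacing any $\eta'$ by $\Pi\eta'$ does not decrease the infimum in the definition. If $n\geq2$, the space whose dual is $E_1$ therefore has constant $1$ too. By induction, $Y^*$ is isometric to $\ell_1^n$.

(ii) Let $\xi_0\in H$ and $0\neq\zeta\in H-H$. Points $w_t\in J(\xi_0+t\zeta)$ have a cluster point in $J(\zeta)$ as $t\to+\infty$, and one in $-J(\zeta)$ as $t\to-\infty$. Averaging the two bounds given by (\ref{sub}), we get
\begin{equation}\label{face}
\inf_{\xi\in H}\big(\|\xi\|-\|\xi-\eta\|\big)\leq\tfrac12\diam J(\zeta).
\end{equation}
In the strictly convex case $J(\zeta)$ is a singleton. For $Y=\ell_1^n$, write $H-H=\{\zeta\mid\zeta(z)=0\}$ and let $|z_i|$ be minimal. As $n\geq3$, we have $|z_i|<\sum_{j\neq i}|z_j|$. So some $\zeta\in H-H$ has $\zeta_i=1$ and $|\zeta_j|<1$ for $j\neq i$, and again $J(\zeta)$ is a singleton.

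(iii) The edges of the hexagon have length $1$ in $Y$, so (\ref{face}) gives $\theta_{Y^*}\leq1/2$. In suitable coordinates $\|\xi\|=\max\{|\xi_1|,|\xi_2|,|\xi_1+\xi_2|\}$. For $\eta=(\frac12,\frac12)$ and $\xi=\eta+(t,-t)$ one has $\|\xi\|\geq\frac12+|t|=\frac12+\|\xi-\eta\|$. Thus $\theta_{Y^*}=1/2$, and all other nonzero subspaces are lines.\hfill$\square$

\section{Main results}

We proceed in three steps:

\begin{itemize}
\item we prove a Lyusternik-Graves theorem with at-point constants of either type and a common margin;

\item we remove the margin and show that $\theta(Y)$ is the resulting threshold;

\item we give an example on a normed space with a differentiable perturbation.
\end{itemize}

\subsection{At-point constants with a common margin}

The next lemma says that, for an open map, the regularity inequality need only be checked inside each member of a countable cover.

\begin{lm}\label{cover}
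Let $\Gamma$ be a complete metric space, $Y$ a normed space, $\pi:\Gamma\to Y$ continuous, $U\subset\Gamma$ open and $\kappa>0$. Suppose that:

(i) $\pi$ is open at every point of $U$;

(ii) $U=\bigcup_{n\in\mathbb N}A_n$ and, for each $n$, every point of $U$ has a neighborhood $W$ such that
\begin{equation}\label{piece}
d\big(u,\pi^{-1}(\pi(u'))\big)\leq\kappa\|\pi(u)-\pi(u')\|\quad\text{for all }u,u'\in A_n\cap W.
\end{equation}

Then $d(u_0,\pi^{-1}(y))\leq\kappa\|y-\pi(u_0)\|$ whenever $B(u_0,r)\subset U$ and $\kappa\|y-\pi(u_0)\|<r$.
\end{lm}

\noindent\textbf{Proof.} Assume $y\neq\pi(u_0)$ and let $e$ be the unit vector in the direction of $y-\pi(u_0)$. We work in the complete space $M:=\pi^{-1}(\pi(u_0)+\R e)$ and define $h:M\to\R$ by $\pi(u)=\pi(u_0)+h(u)e$. By (i), $h$ has no local maximum in $U\cap M$. On this set put
\[
s(u):=\limsup_{u'\to u,\ u'\in M\setminus\{u\}}\frac{h(u')-h(u)}{d(u',u)}.
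\]

Let $u\in M$, $b>h(u)$ and $\kappa'>\kappa$. We first claim that
\begin{equation}\label{climb}
d(u,h^{-1}(b))\leq\kappa'(b-h(u)),
\end{equation}
provided every $u'\in M$ with $d(u,u')\leq\kappa'(b-h(u))$ and $h(u)\leq h(u')<b$ lies in $U$ and satisfies $s(u')\geq1/\kappa$. Indeed, apply Ekeland's principle with constant $\kappa'$ on the set $\{h\leq b\}$. If the resulting point $u'$ had $h(u')<b$, it would be interior to this set, whence $s(u')\leq1/\kappa'$. So $h(u')=b$, which gives (\ref{climb}).

It remains to prove that $s\geq1/\kappa$ on $U\cap M$. Let $Z$ be the closure of $\{s<1/\kappa\}$ in $U\cap M$, and suppose that $Z\neq\emptyset$. By Baire's theorem there are $n$ and an open set $W\subset U$ meeting $Z$ such that $A_n\cap Z\cap W$ is dense in $Z\cap W$. Shrinking $W$, we may assume (\ref{piece}). Fix $z\in Z\cap W$. We show that
\begin{equation}\label{atz}
d(z,h^{-1}(b))\leq\kappa(b-h(z))
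\end{equation}
for some numbers $b>h(z)$ arbitrarily close to $h(z)$.

Suppose first that $h(Z\cap W)$ contains numbers $b>h(z)$ arbitrarily close to $h(z)$. Then so does $h(A_n\cap Z\cap W)$. For $b=h(u')$ with $u'\in A_n\cap Z\cap W$, we obtain (\ref{atz}) by letting $u\to z$ in (\ref{piece}), with $u\in A_n\cap Z\cap W$.

Otherwise, $h(Z\cap W)$ misses an interval $(h(z),h(z)+\delta)$. Take $u_k\to z$ in $M$ with $h(u_k)>h(z)$. If $b-h(z)>0$ is small, $\kappa<\kappa'<2\kappa$ and $k$ is large, then all the points $u'$ in the proviso of (\ref{climb}), written for $u=u_k$, lie in $W\setminus Z$. So (\ref{climb}) holds for $u_k$, and (\ref{atz}) follows as $k\to\infty$ and $\kappa'\downarrow\kappa$.

By (\ref{atz}), $s\geq1/\kappa$ on $Z\cap W$, and hence on all of $M\cap W$. This contradicts $Z\cap W\neq\emptyset$.\hfill$\square$

\begin{thm}\label{margin}
Let $X$ be a complete metric space, $Y$ a Banach space, $F:X\rightrightarrows Y$ a closed-graph multifunction, $(\overline x,\overline y)\in\Gr F$, and $g:X\to Y$ continuous. Suppose that:

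(i) at every $(x,y)\in\Gr F$ near $(\overline x,\overline y)$, $F$ is open and $\mu_F(x,y)$, $\clm g(x)$ are finite;

(ii) $\limsup_{(x,y)\to(\overline x,\overline y)}\mu_F(x,y)\clm g(x)<1$.

Then
\begin{equation}\label{estimate}
\reg(F+g)(\overline x,\overline y+g(\overline x))\leq\limsup_{(x,y)\to(\overline x,\overline y)}\frac{\mu_F(x,y)}{1-\mu_F(x,y)\clm g(x)}.
\end{equation}
\end{thm}

\noindent\textbf{Proof.} Write $\mu=\mu_F(x,y)$ and $\ell=\clm g(x)$. We may assume that the right-hand side is finite; let $1/c$ exceed it. There are $\vartheta\in(0,1)$ and an open neighborhood $U$ of $(\overline x,\overline y)$ in $\Gr F$ on which (i) holds, $\mu\ell\leq\vartheta$ and $\mu(\ell+c)\leq1$. Fix $\tau\in(0,1)$ and put $a:=1-\tau+\tau/\vartheta>1$ and $b:=(1-\tau)c$. Then $\mu(a\ell+b)\leq1$ on $U$.

Take $\varepsilon>0$ with $k:=1+3\varepsilon<a$. The metric
\[
\rho((x,y),(x',y')):=b\,d(x,x')+a\|g(x)-g(x')\|+\varepsilon\|y-y'\|
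\]
on $\Gamma:=\Gr F$ is complete and induces the usual topology. The map $\pi(x,y):=y$ is open at the points of $U$.

For $(x,y)\in U$, choose rationals $p>\mu$ and $q>\ell$ with $p(aq+b)\leq1+\varepsilon$. Then choose $n$ such that $\|g(x')-g(x)\|\leq q\,d(x',x)$ on $B(x,1/n)$ and one of the following holds:
\begin{align*}
\text{(I)}\quad& d(x,F^{-1}(y'))\leq p\|y'-y\|\quad\text{for all }y'\in B(y,1/n);\\
\text{(II)}\quad& d(x',F^{-1}(y))\leq p\|y'-y\|\quad\text{for all }(x',y')\in\Gr F\text{ with }x'\in B(x,1/n).
\end{align*}
The data $p,q,n$ and the alternative split $U$ into countably many classes. Two sufficiently close points $(x,y)$, $(x',y')$ of one class satisfy $d(x,F^{-1}(y'))\leq p\|y-y'\|$, by (I) at the first point or by (II) at the second. So the $\rho$-distance from $(x,y)$ to $\pi^{-1}(y')$ is at most $(p(aq+b)+\varepsilon)\|y-y'\|$. Lemma \ref{cover} therefore applies with $\kappa=1+2\varepsilon$.

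We finish with the usual Lyusternik-Graves iteration. Let $(x_0,y_0)\in\Gamma$ be near $(\overline x,\overline y)$ and $w$ be near $\overline y+g(\overline x)$. Given $(x_j,y_j)$, put $y_{j+1}:=w-g(x_j)$ and $r_j:=\|y_{j+1}-y_j\|$. Use the lemma to choose $(x_{j+1},y_{j+1})\in\Gamma$ within $\rho$-distance $kr_j$ of $(x_j,y_j)$. Then
\begin{equation}\label{iter}
b\,d(x_j,x_{j+1})+a\,r_{j+1}\leq k\,r_j.
\end{equation}
Hence $r_j\leq(k/a)^jr_0$. If the initial data are close enough to the reference ones, the lemma applies at every step and the sequence converges to some $(x,y)\in\Gamma$ with $y+g(x)=w$. Summing (\ref{iter}) and using $k<a$, we get
\[
b\,d(x_0,x)\leq k\|w-y_0-g(x_0)\|.
\]
So the left-hand side of (\ref{estimate}) is at most $k/b$. Let $\varepsilon\to0$ and then $\tau\to0$.\hfill$\square$

\begin{cor}\label{formula}
Let $X$ be a complete metric space and $Y$ a Banach space. Let $F:X\rightrightarrows Y$ have closed graph and be open at every point of its graph near $(\overline x,\overline y)\in\Gr F$. Then
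\[
\reg F(\overline x,\overline y)=\limsup_{(x,y)\to(\overline x,\overline y)}\subreg F(x,y)=\limsup_{(x,y)\to(\overline x,\overline y)}\mu_F(x,y).
\]
\end{cor}

\noindent\textbf{Proof.} By the definitions, each term is at least as large as the next. If the last one is finite, apply Theorem \ref{margin} with $g=0$.\hfill$\square$

\begin{examp}
1. Openness cannot be omitted: $x\mapsto|x|$ has subregularity modulus $1$ at every point of $\R$, and it is not metrically regular around $0$.

2. Condition (ii) is weaker than its around-point counterpart. Take $F(x)=3x+2x^2\sin(1/x)$, $F(0)=0$, and $g=-F/2$. The product in (ii) equals $1/2$ near $0$, while the product of the regularity modulus of $F$ and the Lipschitz modulus of $g$ at $0$ equals $5/2$.
\end{examp}

\subsection{The critical case}

For around-point moduli, a strict inequality at one point automatically holds with a margin nearby. For at-point moduli this is not so, and one may ask whether (ii) of Theorem \ref{margin} can be weakened to a strict inequality at every point, at least for a conclusion about openness at the reference point. We answer this when $F$ is metrically regular.

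\begin{thm}\label{critical}
Let $Y\neq\{0\}$ be a finite-dimensional normed space.

(i) Let $X$ be a locally compact metric space. Let $F:X\rightrightarrows Y$ have closed graph and be metrically regular around $(\overline x,\overline y)$ with constant $m$, and let $g:X\to Y$ be Lipschitz near $\overline x$ with constant $1/m$. If
\[
m\clm g(\overline x)<\theta(Y),
\]
then $F+g$ is metrically hemiregular at $(\overline x,\overline y+g(\overline x))$.

(ii) Let $\theta(Y)<\theta<1$. There are a compact metric space $X$, a point $\overline x\in X$ and $1$-Lipschitz maps $f,g:X\to Y$ vanishing at $\overline x$ such that $f$ is metrically regular around $(\overline x,0)$ with constant $1$,
\[
\clm g(\overline x)\leq\theta,\qquad\clm g(x)<1\quad\text{for all }x\in X,
\]
and $(f+g)(X)$ is not a neighborhood of $0$.
\end{thm}

\noindent\textbf{Proof of (i).} We may assume $m=1$ and $\overline y=g(\overline x)=0$. Give $\Gamma:=\Gr F$ the maximum metric. For $u=(x,y)\in\Gamma$ write $\pi(u):=y$, $g(u):=g(x)$ and $h:=\pi+g$, and put $\overline u:=(\overline x,0)$. Choose
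\[
\clm g(\overline x)<\theta_0<\theta_1<\theta_2<\theta(Y).
\]
For small $r>0$, the ball $D(\overline u,r)$ is compact, and on it $g$ is $1$-Lipschitz and $\|g(u)\|\leq\theta_0d(u,\overline u)$. Moreover, for $u\in B(\overline u,r)$, $\|w\|=1$ and small $t>0$, metric regularity and local compactness give $u^t\in\Gamma$ with
\begin{equation}\label{lift}
\pi(u^t)=\pi(u)+tw,\qquad d(u^t,u)\leq t.
\end{equation}

Let $n=\dim Y$ and $E_n:=Y^*$. Given $E_j$ of dimension $j\geq1$, choose an affine hyperplane $H_j$ of $E_j$ missing $0$, and $\eta_j$ with $\|\eta_j\|\leq1$, such that
\begin{equation}\label{push}
\|\xi\|-\|\xi-\eta_j\|\geq\theta_2\quad\text{for all }\xi\in H_j.
\end{equation}
Fix $\xi_j\in H_j$ and put $E_{j-1}:=H_j-H_j$. We prove by induction on $j$ that there is $C_j$ with the following property: for every small $y$, some $u\in\Gamma$ satisfies $d(u,\overline u)\leq C_j\|y\|$ and $\xi(h(u)-y)=0$ for all $\xi\in E_j$. For $j=0$ take $u=\overline u$. The case $j=n$ is the conclusion.

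Let $u_0$ be the point obtained for $y$ at step $j-1$. Changing the signs of $H_j$, $\eta_j$ and $\xi_j$ if necessary, we have $\xi_j(h(u_0)-y)\leq0$. Let $Q$ be the sum of the squares of the elements of a basis of $E_{j-1}$. For $N\in\mathbb N$, let $u_N$ maximize
\[
\varphi_N(u):=\xi_j(h(u)-y)-NQ(h(u)-y)-\eta_j(g(u))-\theta_1d(u,u_0)
\]
on the compact set $\{u\in D(\overline u,r)\mid\xi_j(h(u)-y)\leq0\}$. From $\varphi_N(u_N)\geq\varphi_N(u_0)$ we get
\begin{equation}\label{apriori}
\begin{split}
NQ(h(u_N)-y)+(\theta_1-\theta_0)d(u_N,u_0)&\leq|\xi_j(h(u_0)-y)|+2\theta_0d(u_0,\overline u)\\
&\leq C\|y\|,
\end{split}
\end{equation}
with $C$ independent of $N$ and $y$. In particular, $u_N\in B(\overline u,r)$ for small $y$.

Suppose that $\xi_j(h(u_N)-y)<0$. Then $u_N$ is a local maximum of $\varphi_N$ on $\Gamma$. The functional $\xi:=\xi_j-NQ'(h(u_N)-y)$ belongs to $H_j$. Take a unit vector $w$ with $\xi(w)=\|\xi\|$ and apply (\ref{lift}) at $u_N$. By (\ref{push}),
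\begin{align*}
\varphi_N(u_N^t)-\varphi_N(u_N)&\geq t\|\xi\|+(\xi-\eta_j)\big(g(u_N^t)-g(u_N)\big)-\theta_1t-O(t^2)\\
&\geq(\theta_2-\theta_1)t-O(t^2),
\end{align*}
a contradiction. Hence $\xi_j(h(u_N)-y)=0$. Since $\xi_j$ and $E_{j-1}$ span $E_j$, (\ref{apriori}) shows that any cluster point of $(u_N)$ completes step $j$.\hfill$\square$

\bigskip

Part (ii) comes from a pursuit game. The value of $f$ follows an arbitrary path $\gamma$ of speed at most $1$. The value of $g$ must answer with a slightly slower path $\beta$, of average velocity about $\theta$ at most, so that $\gamma+\beta$ avoids a sequence of targets tending to $0$.

Let $\mathcal P$ be the set of $1$-Lipschitz paths $\gamma:[0,1]\to Y$ with $\gamma(0)=0$. It is compact in the uniform norm. A map $\mathcal P\to\mathcal P\times\mathcal P$ is \emph{nonanticipating} if inputs which agree on an interval $[0,t]$ give outputs which agree on $[0,t]$. For a nonzero subspace $E\subset Y^*$, consider the seminorm
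\[
|v|_E:=\max\{\xi(v)\mid\xi\in E,\ \|\xi\|\leq1\}\leq\|v\|.
\]
Fix $e$ with $|e|_E=1$, and put $R_k:=8^{-k}$ and $y_k:=4R_ke$ for $k\geq1$.

\begin{lm}\label{game}
Let $\theta_E<\theta<1$. There are numbers $\varepsilon_k>0$, $\lambda_k\in[\frac12,1)$ and a nonanticipating map $\gamma\mapsto(\beta,\sigma)$ such that, for every $\gamma\in\mathcal P$ and with $h:=\gamma+\beta$:

(a) $|h(t)-y_k|_E\geq\varepsilon_k$ for all $t$ and $k$;

(b) $\beta$ is $\lambda_k$-Lipschitz on every interval where $|h|_E>R_k$, and it is constant on every interval where $|h|_E$ avoids the closed set $\{0\}\cup\bigcup_k[3R_k,5R_k]$;

(c) $\sigma$ is $\theta$-Lipschitz and $\|\beta(t)-\sigma(t)\|\leq\theta|h(t)|_E^2$ for all $t$.
\end{lm}

\noindent\textbf{Proof.} Fix $\theta_0\in(\theta_E,\theta)$.

\emph{Step 1: one move.} For every $c>0$ there are $c'\in(0,c]$ and $\lambda<1$ such that, whenever $|z|_E\geq c$ and $\|\eta\|\leq1$, some $w$ satisfies
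\begin{equation}\label{move}
\|w\|\leq\lambda,\quad\eta(w)\leq\theta_0,\quad|z+\tau w+v|_E\geq c'\ \text{ whenever }\|v\|\leq\tau\leq1.
\end{equation}

Indeed, apply the definition of $\theta_E$ to $H=\{\xi\in E\mid\xi(z)=4\}$. It gives $\xi\in H$ with $\|\xi\|-\|\xi-\eta\|<\theta_0$, and hence $w$ with $\|w\|<1$ and
\[
\xi(z)>3,\qquad\|\xi\|-\xi(w)+\eta(w)<\theta_0.
\]
These two conditions are open in $(z,\eta)$, and they depend on $z$ only modulo the kernel of $|\cdot|_E$. By compactness, finitely many pairs $(\xi,w)$ serve all $(z,\eta)$ with $|z|_E=c$, and therefore all those with $|z|_E\geq c$. The second condition yields both $\eta(w)<\theta_0$ and $\|\xi\|-\xi(w)<2$. Thus $\xi(z+\tau w+v)>3-2\tau\geq1$, and (\ref{move}) follows.

Put $c_1:=1$ and $c_{j+1}:=c_j'$. For each $j$ fix a choice $w_j(z,\eta)$ satisfying (\ref{move}) with $c=c_j$.

\emph{Step 2: control of the drift.} Fix an inner product on $Y$, and let $\nu(b)$ be the dual norm of $\langle b,\cdot\rangle$. For $b\neq0$, put $\eta_b:=\langle b,\cdot\rangle/\nu(b)$ and fix a unit vector $u_b$ with $\eta_b(u_b)=1$. Put $\eta_0:=0$ and $u_0:=0$. If $\|w\|\leq1$ and $\eta_b(w)\leq\theta_0$, then $b':=b+w-\theta u_b$ satisfies $\|b'-b\|\leq2$ and
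\[
\langle b',b'\rangle\leq\langle b,b\rangle-2(\theta-\theta_0)\nu(b)+C
\]
for a constant $C$. So $\langle b,b\rangle$ decreases under such a step as soon as it is large. Consequently, there is $M$ such that every polygonal line made of such steps and starting at $0$ stays in $D(0,M)$.

\emph{Step 3: finitely many targets.} Choose $\delta_k>0$ with $3\delta_k\leq R_k$ and $M\delta_k\leq\theta R_k^2$. Fix $K$. Given $\gamma$, we define $\beta$ and auxiliary paths $b_1,\dots,b_K$, all starting at $0$. They stay constant except during the following moves.

As soon as no move is in progress and $|h-y_k|_E\leq\delta_k$ for some $k\leq K$, a $k$-move starts. It lasts for time $\delta_k$, or until $t=1$. If it is the $j$-th $k$-move, let $z$ and $b$ be the values of $(h-y_k)/\delta_k$ and $b_k/\delta_k$ at its start. During the move we set
\[
\beta'=w:=w_j(z,\eta_b),\qquad b_k'=w-\theta u_b,
\]
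and the other $b_l$ stay constant.

Throughout a $k$-move $|h-y_k|_E\leq3\delta_k$, so $|h|_E\in[3R_k,5R_k]$, and these intervals are disjoint. Thus a $k$-move either starts with $|z|_E=1$ or directly follows another $k$-move. By induction and (\ref{move}), $|z|_E\geq c_j$ at the start of the $j$-th $k$-move, so the rule is well defined, and $|h-y_k|_E\geq\delta_kc_{j+1}$ during this move. Outside the $k$-moves, $|h-y_k|_E\geq\delta_k$.

There are at most $1+1/\delta_k$ $k$-moves. This gives (a) for $k\leq K$, with $\varepsilon_k$ independent of $\gamma$ and $K$. It also gives (b), with $\lambda_k$ independent of $\gamma$ and $K$, because only $l$-moves with $l\leq k$ occur while $|h|_E>R_k$.

By Step 2, $\|b_k\|\leq M\delta_k\leq\theta R_k^2$. Let $\chi_k:\R\to[0,1]$ be $R_k^{-1}$-Lipschitz, equal to $1$ on $[3R_k,5R_k]$ and to $0$ outside $(2R_k,6R_k)$. These functions have disjoint supports. Put
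\[
\sigma:=\beta-\sum_{k\leq K}\chi_k(|h|_E)\,b_k.
\]
During a move, $\sigma'=\theta u_b$. Between moves $h$ is $1$-Lipschitz, so $\|\sigma'\|\leq\max_k\theta R_k\leq\theta$ almost everywhere. Finally, $|h|_E>R_k$ wherever $\chi_k(|h|_E)\neq0$. Hence (c) holds. The construction is nonanticipating.

\emph{Step 4: all targets.} The maps obtained for $K=1,2,\dots$ have a cluster point in the compact product space $(\mathcal P\times\mathcal P)^{\mathcal P}$. Nonanticipation, (a) and (c) are closed conditions. Property (b) also passes to uniform limits, since its hypotheses are open conditions on every compact interval.\hfill$\square$

\bigskip

\noindent\textbf{Proof of Theorem \ref{critical} (ii).} Choose $E$ with $\theta_E<\theta$ and apply Lemma \ref{game}. In $\R\times Y^3$ with the maximum norm, each $\gamma\in\mathcal P$ has a $1$-Lipschitz trajectory $t\mapsto(t,\gamma(t),\beta(t),\sigma(t))$. Let $X$ be the closure of the union of these trajectories and let $\overline x:=0$. Denote the last three coordinates on $X$ by $f$, $g$ and $s$. By (a) and (c),
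\begin{equation}\label{onX}
|f+g-y_k|_E\geq\varepsilon_k,\qquad\|g-s\|\leq\theta|f+g|_E^2\qquad\text{on }X.
\end{equation}
In particular, $(f+g)(X)$ omits the points $y_k$, which tend to $0$.

We now define the metric. A jump from $x\in X$ to $x'\in X$ costs $\theta^{-1}\|x-x'\|$. An arc of a trajectory, run in either direction between the times $t$ and $t'$, costs $|t-t'|$. Let $d(x,x')$ be the infimum of the total cost of the finite chains of jumps and arcs from $x$ to $x'$. Then
\[
\|x-x'\|\leq d(x,x')\leq\theta^{-1}\|x-x'\|.
\]
So $(X,d)$ is compact, and $f$, $g$ are $1$-Lipschitz. The map $s$ is $\theta$-Lipschitz, since this holds along each jump and each arc.

If $|(f+g)(x)|_E=0$, as happens at $\overline x$, then (\ref{onX}) gives $g(x)=s(x)$ and
\[
\|g(x')-g(x)\|\leq\theta d(x,x')+4\theta d(x,x')^2.
\]
Hence $\clm g(x)\leq\theta$. Otherwise $|(f+g)(x)|_E>R_k$ for some $k$. This inequality persists along all chains of small cost which start at $x$, so (b) gives $\clm g(x)\leq\max\{\theta,\lambda_k\}<1$.

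Finally, let $x$ lie on the trajectory of $\gamma$ at a time $t<1/3$, and let $\|y\|<1/3$. Consider the path which follows $\gamma$ up to time $t$, runs straight to $y$ at unit speed, and then stops. By nonanticipation its trajectory passes through $x$, and it reaches $f^{-1}(y)$ at time $t+\|y-f(x)\|<1$. Thus
\[
d(x,f^{-1}(y))\leq\|y-f(x)\|.
\]
By continuity, this holds for all $x\in X$ whose first coordinate is less than $1/3$.\hfill$\square$

\bigskip

Together with Proposition \ref{values} (i), the theorem gives the following characterization.

\begin{cor}
For a normed space $Y$ of finite dimension $n\geq1$, the following are equivalent:

(i) $Y$ is isometric to $\ell_\infty^n$;

(ii) $F+g$ is open at $(\overline x,\overline y+g(\overline x))$ whenever $X$ is a locally compact metric space, $F:X\rightrightarrows Y$ has closed graph and is metrically regular around $(\overline x,\overline y)$ with constant $1$, and $g:X\to Y$ is $1$-Lipschitz with $\clm g(x)<1$ for all $x$.
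\end{cor}

\subsection{An example with a differentiable perturbation}

The Lyusternik-Graves type results of \cite{ADS} are stated in Banach spaces. For a Euclidean range, the failure occurs in that setting too.

\begin{thm}\label{smooth}
Let $Y=\R^n$ be Euclidean, with $n\geq2$, and let $X=\R\times\R\times Y$ carry the norm $\|(t,a,w)\|:=\max\{|t|,|a|+\|w\|\}$. There are $F:X\rightrightarrows Y$ with compact graph and $g:X\to Y$ such that:

(i) $0\in F(0)$, and $F$ is metrically regular around $(0,0)$ with constant $1$;

(ii) $g$ is Fr\'echet differentiable on $X$, $\|g'(x)\|<1$ for all $x$, $g(0)=0$ and $g'(0)=0$;

(iii) $(F+g)(X)$ is not a neighborhood of $0$.
\end{thm}

\noindent\textbf{Proof.} Take $E=Y^*$, so that $|\cdot|_E$ is the norm and $\theta_E=0$. For each $k$, apply Lemma \ref{game} with $\theta=R_k^2/40$. Call its first output $\beta_k$, and keep from this application only the numbers $\varepsilon_k$, $\lambda_k$ of index $k$. By (c), $\|\beta_k\|\leq5\theta=R_k^2/8$. Hence $\|\beta_k/\lambda_k\|\leq r_k:=R_k^2/4$.

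Put $I_k:=[2R_k,6R_k]$. Let $\phi_k:\R\to[0,1]$ be $R_k^{-1}$-Lipschitz, equal to $1$ on $I_k$ and to $0$ outside $(R_k,7R_k)$. These functions have disjoint supports. Let $\psi(\rho)$ be half the measure of $[0,\rho]\setminus\bigcup_kI_k$. On $I_k$, $\psi$ takes the constant value $a_k:=5R_k/7$. For $\gamma\in\mathcal P$ define the Lipschitz paths
\[
a(t):=\psi(\|\gamma(t)\|),\qquad w(t):=\sum_k\phi_k(\|\gamma(t)\|)\frac{\beta_k(t)}{\lambda_k},\qquad x_\gamma(t):=(t,a(t),w(t)).
\]

We check that $|a'|+\|w'\|\leq1$ almost everywhere, using (b) and the bound $\|\beta_k\|\leq R_k/64$. On the set where $\|\gamma\|\in I_k$, one has $a'=0$ and $\|w'\|=\|\beta_k'\|/\lambda_k\leq1$ almost everywhere. Where $\|\gamma\|\in(R_k,7R_k)\setminus I_k$, the path $\beta_k$ is locally constant, so $\|w'\|\leq r_k/R_k<1/2$. At the remaining times $w=0$, so $w'=0$ almost everywhere on that set. Since always $|a'|\leq1/2$, the path $x_\gamma$ is $1$-Lipschitz.

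Let $\Gr F$ be the closure of $\{(x_\gamma(t),\gamma(t))\mid\gamma\in\mathcal P,\ t\in[0,1]\}$. Prolonging paths as in the previous proof, and passing to the closure, we get
\[
d(x,F^{-1}(y))\leq\|y-v\|\quad\text{for }(x,v)\in\Gr F,\ \|x\|<1/3,\ \|y\|<1/3.
\]
This proves (i).

Choose a smooth $\chi:\R\to[0,1]$ supported in $(\frac12,2)$, with $\chi(1)=1$ and $|\chi'|\leq3$. Choose a smooth $\omega:[0,\infty)\to[0,2]$ with $0\leq\omega'\leq1$ and $\omega(\rho)=\rho$ on $[0,1]$. The map $T(w):=\omega(\|w\|)w/\|w\|$, $T(0):=0$, is smooth and $1$-Lipschitz, and it is the identity on the unit ball. Put
\[
g(t,a,w):=\sum_k\lambda_k\,\chi(a/a_k)\,r_k\,T(w/r_k).
\]
The terms have disjoint supports, and $g$ is smooth where $a\neq0$. On the support of the $k$-th term,
\[
\|\partial_wg\|\leq\lambda_k,\qquad\|\partial_ag\|\leq6r_k/a_k<2/7,\qquad\|g\|\leq2r_k\leq4a^2.
\]
For our norm on $X$, $\|g'\|=\max\{\|\partial_ag\|,\|\partial_wg\|\}<1$. Where $a=0$, the last bound shows that $g'$ exists and vanishes. This proves (ii).

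Suppose that $v+g(x)=y_k$ for some $(x,v)\in\Gr F$, $x=(t,a,w)$. Since $0\leq a\leq\|v\|/2$, we have $\|g(x)\|\leq2a/7\leq\|v\|/7$. As $\|y_k\|=4R_k$, the number $\|v\|$ is interior to $I_k$. So $(x,v)$ is a limit of points $(x_\gamma(t),\gamma(t))$ with $\|\gamma(t)\|\in I_k$. At such points $g(x_\gamma(t))=\beta_k(t)$, and (a) gives $\|v+g(x)-y_k\|\geq\varepsilon_k$. This contradiction proves (iii).\hfill$\square$

\bigskip

For other norms on $Y$, the sharpness of $\theta(Y)$ is proved here only over compact metric domains. We have not determined the threshold when $X$ is required to be a normed space, except for the Euclidean ranges above and, with $X$ finite-dimensional, for $\ell_\infty^n$.

\section{Applications to variational systems}

Let $X$, $Y$ be Banach spaces and $P$ be a metric space. For $f:X\times P\to Y$ and $F:X\rightrightarrows Y$, consider the solution mapping
\[
S(p):=\{x\in X\mid0\in f(x,p)+F(x)\}.
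\]
It is calm at $(\overline p,\overline x)\in\Gr S$ with constant $L$ if $d(x,S(\overline p))\leq Ld(p,\overline p)$ for all $(p,x)\in\Gr S$ near $(\overline p,\overline x)$. For single-valued $f$, Theorem \ref{margin} gives a version of \cite[Theorem 3.16]{ADS} in which all the constants are at-point ones.

\begin{thm}
Let $\overline x\in S(\overline p)$. Suppose that:

(i) $F$ and $g:=f(\cdot,\overline p)$ satisfy the assumptions of Theorem \ref{margin} at $(\overline x,-g(\overline x))$, and the right-hand side $\kappa$ of (\ref{estimate}) is finite;

(ii) $\|f(x,p)-f(x,\overline p)\|\leq k\,d(p,\overline p)$ for all $(x,p)$ near $(\overline x,\overline p)$.

Then $S$ is calm at $(\overline p,\overline x)$ with every constant greater than $\kappa k$.
\end{thm}

\noindent\textbf{Proof.} Let $\kappa'>\kappa$, and let $(p,x)\in\Gr S$ be close to $(\overline p,\overline x)$. Then $g(x)-f(x,p)\in(F+g)(x)$. Since $S(\overline p)=(F+g)^{-1}(0)$, Theorem \ref{margin} gives
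\[
d(x,S(\overline p))\leq\kappa'd(0,(F+g)(x))\leq\kappa'k\,d(p,\overline p).
\]
As $\kappa'>\kappa$ is arbitrary, the conclusion follows.\hfill$\square$

\bigskip

The last example shows where this weakening ends for the openness and Robinson regularity results of \cite{ADS}.

\begin{examp}
Take $F$ and $g$ from Theorem \ref{smooth}.

1. In \cite[Theorem 3.14]{ADS}, $F_1$ is $L$-open and $F_2$ is $M$-open at all nearby points of their graphs, $LM>1$, and the conclusion is that $F_1-F_2^{-1}$ is open at a linear rate. Put $F_1:=F$ and $F_2:=(-g)^{-1}$. Both graphs are closed, $F_1$ is $1$-open at all nearby points, and at each point of its graph $F_2$ is $M$-open for some $M>1$. Yet $F_1-F_2^{-1}=F+g$ is not open at the origin. So $M$ cannot be allowed to depend on the point.

2. In \cite[Theorem 3.15]{ADS}, put $P:=Y$, $\Psi:=F$ and $\Phi(x,p):=p-g(x)$. Assumptions (i)--(v) of that theorem hold at the origin with $l=m=1$; local sum-stability is automatic, because $\Phi$ is single-valued and continuous. In place of assumption (vi), $lm<1$, we have $m\clm\Phi(\cdot,p)(x)<1$ for all $(x,p)$, and this product vanishes at the reference point. Nevertheless, $0\in\Phi(x,y_k)-\Psi(x)$ has no solution for any $k$, while $y_k\in\Phi(0,y_k)-\Psi(0)$ and $y_k\to0$. So the Robinson regularity estimate fails with every constant.
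\end{examp}

\end{document}
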